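\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Sharp Number of Switches for Near Optimal Control of\\ Decoupled Forward-backward Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how often a near optimal control of a decoupled forward-backward stochastic system has to change its value. Both states are vectors, the diffusion is controlled and may degenerate, and no convexity is required of the control domain, the generator or the cost. We assume, uniformly in the control, that the dynamics are Lipschitz in the state and that the data have $\alpha$-H\"older gradients in the state and are $\frac{1+\alpha}{2}$-H\"older in time, where $0\le\alpha\le1$. We prove that the cost of every admissible control is reproduced up to $CN^{-(1+\alpha)/2}$ by a control which almost surely switches at most $N$ times, at stopping times. For $\alpha=1$, there are therefore $\varepsilon$-optimal controls with $O(1/\varepsilon)$ switches, and a switching cost $k$ raises the value by $O(k^{1/2})$. The exponents are sharp for every $\alpha$. An example shows that equally spaced switching times cannot in general attain the order $1/N$.
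\end{abstract}

\section{Introduction}\label{sect:1}

Backward stochastic differential equations (BSDEs in short) first appeared as adjoint equations in the work of Bismut \cite{B}, and their nonlinear theory is due to Pardoux and Peng \cite{PP}. When a price, a risk measure or a recursive utility is attached to a controlled diffusion, the result is a controlled forward-backward stochastic differential equation (FBSDE in short). For nonconvex control domains and controlled diffusion, necessary conditions of optimality were found by Yong \cite{Y}, Wu \cite{W} and Hu \cite{H}.

Such problems often have no optimal control. Zhou \cite{Z} therefore studied near optimal controls. His theory was carried over to linear FBSDEs by Huang, Li and Wang \cite{HLW}, and to the case of controlled diffusion by Zhang, Huang and Li \cite{ZHL}. One motivation given in \cite{ZHL} is that near optimal controls are plentiful, so that one may hope to pick a simple one. Necessary conditions do not say how simple it can be. We answer this question for a basic measure of complexity: \emph{how many times must an $\varepsilon$-optimal control switch?}

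For deterministic systems, a quantitative chattering lemma gives $O(1/\varepsilon)$ switches among finitely many modes; see Sager, Bock and Diehl \cite{SBD}. The same order occurs in quadratic hedging at stopping times (Fukasawa \cite{F}, Gobet and Landon \cite{GL}), where the strategy to be followed is a given semimartingale. The published bounds for general degenerate controlled diffusions are weaker. For Lipschitz data and $N$ equally spaced switching times, Krylov \cite{K} proved the error bound $N^{-1/6}$, and Jakobsen, Picarelli and Reisinger \cite{JPR} improved it to $N^{-1/4}$. They obtain $N^{-1}$ if the approximate value function is smooth, which, as they point out, it usually is not. Ruszczy\'nski and Yao \cite{RY} applied Krylov's method to risk-averse control with a scalar backward state. Free switching times go back to Evans and Friedman \cite{EF}. The closest result to ours is due to Barles and Jakobsen \cite{BJ}: for a forward system with bounded Lipschitz data and finitely many modes, a switching cost $k$ raises the value by $O(k^{1/3})$. This gives $\varepsilon$-optimal controls with $O(\varepsilon^{-2})$ switches on average.

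We show that $O(1/\varepsilon)$ switches suffice, almost surely, for decoupled nonlinear FBSDEs with Lipschitz dynamics whose data have bounded second derivatives in the state and are Lipschitz in time, uniformly in the control. So the deterministic order survives controlled degenerate noise and a multidimensional backward state. In particular, $k^{1/3}$ improves to $k^{1/2}$ for such data. We also find the sharp order for each degree of smoothness between this case and the Lipschitz case.

The arguments of \cite{K,JPR,BJ} regularize a solution of a Bellman equation in the forward state. Our problem is time inconsistent and in general has no such equation, so we work with the controls themselves. As in \cite{Y,W,ZHL}, we regard $z(\cdot)$ as a control and read the backward equation forwards. We blur the law of the resulting process by a centered noise of size $\eta$, and realize the blurred one-time laws exactly by a process whose coefficients change $O(\eta^{-2})$ times. This gives an error of order $\eta$. The main point is to apply the construction to the state \emph{together with its adjoint processes}. The first order part of the error then depends only on one-time laws, and it vanishes because the noise is centered. Finally, a restart argument turns the bound on the expected number of switches into an almost sure bound.

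Three older ideas enter here. Matching one-time laws goes back to Gy\"ongy \cite{G}. The blurring is a counterpart, for laws, of Krylov's shaking of the coefficients as used in \cite{K,BJ}. Using an adjoint state to double the order of the error in a functional is familiar in numerical analysis \cite{BR}.

Section \ref{sect:2} formulates the problem, and Section \ref{sect:3} states the results. The examples in Section \ref{sect:4} prove the lower bounds. Section \ref{sect:5} concludes, and the Appendix contains the proof of the upper bound.

\section{Notation and preliminaries}\label{sect:2}

Let $(\Omega,\mathcal F,P)$ be the Wiener space of a $d$-dimensional Brownian motion $W(\cdot)$ on $[0,1]$, with augmented natural filtration $\{\mathcal F_t\}$. Vectors and matrices carry the Euclidean norm $|\cdot|$ and scalar product $\langle\cdot,\cdot\rangle$. We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. The spaces $\cS^r$ and $\cM^r$ consist of the progressively measurable processes with finite norms
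\[
\|\varphi\|_{\cS^r}\triangleq\Big\|\sup_{t}|\varphi(t)|\Big\|_r,\qquad
\|\varphi\|_{\cM^r}\triangleq\Big\|\Big(\int_0^1|\varphi(t)|^2\dd t\Big)^{1/2}\Big\|_r .
\]

\subsection{Formulation of the Problem}

Let $\U$ be a nonempty Borel subset of a Euclidean space, and let $\cU_{ad}$ be the set of progressively measurable $\U$-valued processes. We consider the system
\begin{equation}\label{sys}
\left\{
\begin{array}{rcl}
\dd x(t)&=&b(t,x(t),u(t))\,\dd t+\sigma(t,x(t),u(t))\,\dd W(t),\\[1mm]
\dd y(t)&=&-f(t,x(t),y(t),z(t),u(t))\,\dd t+z(t)\,\dd W(t),\\[1mm]
x(0)&=&x_0,\qquad y(1)=\Phi(x(1)),
\end{array}\right.
\end{equation}
with $(x,y,z)\in\R^n\times\R^m\times\R^{m\times d}$. The cost functional is
\begin{equation}\label{cost}
J(u)=I(u)+\gamma(y(0)),\qquad
I(u)=\E\Big[\int_0^1 l(t,x(t),y(t),z(t),u(t))\,\dd t+\phi(x(1))\Big].
\end{equation}
Put $V=\inf_{u\in\cU_{ad}}J(u)$. We write $y^u$ when the control has to be shown.

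\begin{definition}[\textbf{$\varepsilon$-Optimal Control}]
A control $u\in\cU_{ad}$ is $\varepsilon$-optimal if $J(u)\le V+\varepsilon$.
\end{definition}

\begin{definition}[\textbf{Step Control}]
A control $u\in\cU_{ad}$ is a step control if almost every path is right continuous and piecewise constant on $[0,1)$, with finitely many jumps. The number of these jumps, or switches, is denoted by $\#u$. The set of step controls with $\#u\le N$ almost surely is denoted by $\cU_N$.
\end{definition}

Switching can be limited by a budget or by a price.

\medskip\noindent\textbf{Problem $(C_N)$.} Find $V_N=\inf\{J(u):u\in\cU_N\}$.

\medskip\noindent\textbf{Problem $(C^{k})$.} Find $V^{k}=\inf\{J(u)+k\,\E[\#u]:u\text{ is a step control}\}$.

\section{Main Result}\label{sect:3}

\subsection{The Number of Switches of a Near Optimal Control}

Fix $L>0$ and $\alpha\in[0,1]$, and put
\[
\nu=\frac{1+\alpha}{2}.
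\]
The data $b,\sigma,f,\Phi,l,\phi,\gamma$ are deterministic Borel functions. For each of them, $w$ denotes those of the variables $x,y,z$ on which it depends, and $D$ is the derivative in $w$. The following bounds are to hold for all values of the arguments.

\begin{enumerate}
\item[\textbf{(H1)}] Each $g\in\{b,\sigma,f,\Phi,l,\phi,\gamma\}$ is continuously differentiable in $w$, and
\[
|g(t,0,u)|+|Dg(t,0,u)|\le L,\qquad
|Dg(t,w,u)-Dg(t,w',u)|\le L\big(|w-w'|^\alpha+|w-w'|\big).
\]
Moreover, $|Dg|\le L$ for $g\in\{b,\sigma,f,\Phi\}$.
\item[\textbf{(H2)}] With $j=1$ for $g\in\{b,\sigma,f\}$ and $j=2$ for $g=l$,
\[
|g(t,w,u)-g(t',w,u)|\le L(1+|w|)^j\,|t-t'|^{\nu}.
\]
\end{enumerate}
When $\alpha=0$, we also admit the following substitute for (H1).
\begin{enumerate}
\item[\textbf{(H1$'$)}] All the data are $L$-Lipschitz in $w$ and bounded by $L$ at $w=0$.
\end{enumerate}
No continuity in $u$ is assumed. Under (H1), the costs may grow quadratically, also in $z$.

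\begin{theorem}\label{thm:main}
Suppose that (H1) and (H2) hold, or that (H1$'$) and (H2) hold with $\alpha=0$. There is a constant $C$, depending only on $L,n,m,d$ and $|x_0|$, such that for every $u\in\cU_{ad}$ and every integer $N\ge1$ some $v\in\cU_N$ satisfies
\[
|J(v)-J(u)|+|y^v(0)-y^u(0)|\le CN^{-\nu}.
\]
In particular, $0\le V_N-V\le CN^{-\nu}$, and for $0<\varepsilon\le1$ there is an $\varepsilon$-optimal control with $O(\varepsilon^{-2/(1+\alpha)})$ switches almost surely.
\end{theorem}

The proof is in the Appendix. Since $V\le V^k\le V_N+kN$, the choice $N=\lceil k^{-1/(1+\nu)}\rceil$ gives the following.

\begin{corollary}\label{cor}
Under the same assumptions, $0\le V^k-V\le Ck^{(1+\alpha)/(3+\alpha)}$ for $0<k\le1$.
\end{corollary}

\begin{theorem}\label{thm:sharp}
There are absolute constants $L,c>0$ for which the following hold. In (i) and (ii), $\alpha\in[0,1]$ is arbitrary. All the problems satisfy the assumptions of Theorem \ref{thm:main}.
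\begin{enumerate}
\item[(i)] There is a problem for which $V_N-V\ge cN^{-\nu}$ for all $N\ge1$ and $V^k-V\ge ck^{(1+\alpha)/(3+\alpha)}$ for all $k\in(0,1]$. For $\alpha=1$ its data are real analytic.
\item[(ii)] For each $N\ge1$ there is a problem with scalar linear dynamics, $x_0=0$ and $\U=\{-1,1\}$ for which $V_N-V\ge cN^{-\nu}$.
\item[(iii)] For $\alpha=1$ there is a problem with scalar linear dynamics and a four-point control domain in which, for all large $N$, every control that is constant on the intervals $[i/N,(i+1)/N)$ has $J(u)-V\ge cN^{-2/3}$.
\end{enumerate}
\end{theorem}

The three parts are proved in Examples \ref{e1}, \ref{e2} and \ref{e3}.

\begin{remark}
The linear problem of \cite{ZHL} has costs with bounded second derivatives. It is covered with $\alpha=1$ if $\U$ and $l(t,0,0,u)$ are bounded and the data are Lipschitz in time in the sense of (H2). Example \ref{e2} is of that linear form, so the order $1/\varepsilon$ is sharp in this class too.
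\end{remark}

\begin{remark}
The exponent in (H2) cannot be lowered. Let $0\le\mu\le1$, $\U=\{-1,1\}$ and $J(u)=\E\int_0^1h^\mu u(t)\sin(t/h)\,\dd t$. The integrand is $\mu$-H\"older in $t$, uniformly in $h\in(0,1]$. Here $V\le-h^\mu/4$, while $J(u)\ge-2h^{1+\mu}(N+1)$ on $\cU_N$. For $h=1/(16(N+1))$ we get $V_N-V\ge h^\mu/8$.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} applies to every control, and it also matches the vector $y(0)$. So the set of attainable values of $(y(0),J)$ is within Hausdorff distance $CN^{-\nu}$ of the set attainable with $N$ switches.
\end{remark}

\section{Examples}\label{sect:4}

In this section $n=m=d=1$ and $x_0=0$. Data that are not mentioned are zero.

\begin{example}[\textbf{A single problem}]\label{e1}
Let $\U=[0,\pi]$, $\dd x=\dd W$ and $l=|\sin(x-u)|^{1+\alpha}$. Then (H1) holds if $\alpha>0$, and (H1$'$) holds if $\alpha=0$. The control $u=W\bmod\pi$ shows that $V=0$.

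Let $u$ be a step control with $M\triangleq1+\E[\#u]<\infty$, and let $j$ be the least positive integer with $j^2\ge2M$. Apply It\^o's formula to $\cos(2j(W-u))$ on each interval where $u$ is constant. Each interval contributes an increment of size at most $2$, so
\[
2j^2\,\Big|\E\int_0^1\cos\big(2j(W-u)\big)\dd t\Big|\le2M .
\]
Hence $\E\int_0^1\sin^2(j(W-u))\,\dd t\ge\frac14$. Since $\sin^2(j\theta)\le j^{1+\alpha}|\sin\theta|^{1+\alpha}$ and $j^2\le8M$, we obtain
\[
J(u)\ge\tfrac14(8M)^{-\nu}.
\]
This gives the bound on $V_N$. For the bound on $V^k$, use it when $M\le2k^{-1/(1+\nu)}$. Otherwise $k\,\E[\#u]\ge k^{\nu/(1+\nu)}$.
\end{example}

\begin{example}[\textbf{Two control values}]\label{e2}
Let $\U=\{-1,1\}$ and
\[
\dd x=u\,\dd W,\qquad l=\eta^{1+\alpha}u\sin(x/\eta),\qquad \eta^2=\frac1{32(N+1)} .
\]
Then (H1) and (H2) hold with $L=2$. For every control, $x$ is a Brownian motion. The controls $u(t)=-\operatorname{sgn}\sin(x(\lfloor jt\rfloor/j)/\eta)$, with $\operatorname{sgn}0=1$, give as $j\to\infty$
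\[
V\le-\eta^{1+\alpha}\,\E\int_0^1|\sin(W/\eta)|\,\dd t
\le-\frac{\eta^{1+\alpha}}2\int_0^1\big(1-e^{-2t/\eta^2}\big)\dd t\le-\frac{\eta^{1+\alpha}}4 .
\]
For $u\in\cU_N$, It\^o's formula gives
\[
\Big|\E\int_0^1u\sin(x/\eta)\,\dd t\Big|=2\eta^2\Big|\E\int_0^1u\,\dd\sin(x/\eta)\Big|\le4\eta^2(N+1)=\frac18 .
\]
Thus $V_N-V\ge\frac18(32(N+1))^{-\nu}$.
\end{example}

\begin{example}[\textbf{Equally spaced switching times}]\label{e3}
Let $u=(u_1,u_2)\in\U=\{0,1\}\times\{-1,1\}$ and
\begin{gather*}
\dd y=-4\sqrt5\,(t-\tfrac12)^+u_2\,\dd t+z\,\dd W,\qquad y(1)=0,\\
l=u_1+(1-u_1)z^2+(\tfrac12-t)^+\psi(t,y)^2,\qquad \psi(t,y)=\sqrt{1+y^2}-1-t .
\end{gather*}
Then (H1) and (H2) hold with $\alpha=1$, and $y$ is a martingale on $[0,\frac12]$.

We first check that $V=0$. Fix $j\ge1$, and put $t_i=i/(2j)$ and $a_i=(2t_i+t_i^2)^{1/2}$ for $0\le i\le j$. As $a_i$ increases, there is a martingale $M_i\in\{-a_i,a_i\}$ such that $M_i$ is a function of $M_{i-1}$ and of the increment of $W$ over $[t_i-\frac1{2j^2},t_i)$. Let $u_1$ be the indicator of the union of these short intervals. Let $u_2=1$ before time $\frac12$ and $u_2=\operatorname{sgn}M_j$ afterwards. Since $a_j=\sqrt5/2$, we have $y(t)=\E[M_j|\mathcal F_t]$ for $t\le\frac12$. Outside the short intervals, $z=0$, and $|\psi(t,y(t))|\le1/(2j)$ for $t\le\frac12$. Hence $J(u)=O(1/j)$ and $V=0$.

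Now let $u$ be constant on the intervals $[i/N,(i+1)/N)$, and put $\ell=\lceil N^{2/3}\rceil/N$. Consider a window $Q=[2i\ell,2(i+1)\ell)\subset[0,\frac14]$. Put $J_Q=\E\int_Ql\,\dd t$, and let $A$ be the event that $u_1=0$ throughout $Q$. Since $Q$ is a union of grid intervals, $P(A^c)\le NJ_Q$. For $t$ in the first half of $Q$, we have on $A$
\[
\ell\le|\psi(t,y(t))|+|\psi(t+\ell,y(t+\ell))|+\Big|\int_t^{t+\ell}(1-u_1)z\,\dd W\Big| .
\]
Squaring, taking expectations and integrating in $t$ gives $\ell^3P(A)\le12J_Q$. As $\ell^3\ge1/N$, it follows that $J_Q\ge1/(13N)$. For large $N$ the number of windows is at least a constant times $N^{1/3}$. Therefore $J(u)\ge cN^{-2/3}$.
\end{example}

\section{Concluding Remarks}\label{sect:5}

Under (H1) and (H2), the number of switches needed for $\varepsilon$-optimality in the system (\ref{sys}) has the exact worst case order $\varepsilon^{-2/(1+\alpha)}$. The lower bounds are attained by forward systems, so the backward state does not raise this order when the switching times are free. Our proof starts from the law of a given control and does not provide an algorithm for finding a near optimal one. It does not cover fully coupled systems. We also leave open the sharp order for a finite control domain and infinitely smooth data, which lies outside the reach of Examples \ref{e1} and \ref{e2}.

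\appendix
\section*{Appendix}
\section{The Proof of Theorem \ref{thm:main}}

Until the last paragraph we assume (H1) and (H2). Put $\Lambda=1+|x_0|$. The letter $C$, and the constant implied by $O(\cdot)$, now depend only on $L,n,m,d$. We use the notation of the reduction method of \cite{Y,W,ZHL}:
\[
X=\binom xy,\qquad \cB(t,X,z,u)=\binom{b}{-f},\qquad \Sigma(t,X,z,u)=\binom{\sigma}{z}.
\]
Thus $\dd X=\cB\,\dd t+\Sigma\,\dd W$. By (H1), each of the data satisfies, for every $\eta\in(0,1]$,
\begin{equation}\label{taylor}
|g(t,w',u)-g(t,w,u)-Dg(t,w,u)(w'-w)|\le C\big(\eta^{1+\alpha}+\eta^{\alpha-1}|w'-w|^2\big).
\end{equation}

The first lemma consists of the standard $L^r$ estimates for Lipschitz SDEs \cite{YZ} and BSDEs \cite{BDHPS}, applied first to $x$ and then to $(y,z)$.

\begin{lemma}\label{lem:stab}
Let $u\in\cU_{ad}$ and $r\ge2$. The system (\ref{sys}) has a unique solution in $\cS^2\times\cM^2$, and $\|X\|_{\cS^r}+\|z\|_{\cM^r}\le C_r\Lambda$. If $(\tilde X,\tilde z)\in\cS^2\times\cM^2$ satisfies
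\[
\dd\tilde X=\big[\cB(t,\tilde X,\tilde z,u)+g_1\big]\dd t+\Big[\Sigma(t,\tilde X,\tilde z,u)+\binom{g_2}{0}\Big]\dd W,\quad
\tilde x(0)=x_0,\quad \tilde y(1)=\Phi(\tilde x(1))+g_3,
\]
then
\[
\|\tilde X-X\|_{\cS^r}+\|\tilde z-z\|_{\cM^r}\le C_r\Big(\Big\|\int_0^1|g_1|\,\dd t\Big\|_r+\|g_2\|_{\cM^r}+\|g_3\|_r\Big).
\]
The solution is also Lipschitz in $x_0$ in these norms, uniformly in $u$.
\end{lemma}

For a unit vector $\theta=(\theta_0,\theta_1)\in\R\times\R^m$, define the Hamiltonian
\[
H(t,X,z,u,p,q)=\langle p,\cB\rangle+\langle q,\Sigma\rangle+\theta_0l .
\]
We split $p=(p_1,p_2)$ and $q=(q_1,q_2)$ in the same way as $X=(x,y)$.

\begin{lemma}\label{lem:adj}
Along the solution for any $u\in\cU_{ad}$, the adjoint system
\begin{equation}\label{adj}
\left\{
\begin{array}{l}
\dd p=-H_X\,\dd t+q\,\dd W,\qquad H_z=0,\\[1mm]
p_2(0)=-\theta_1,\qquad p_1(1)=\theta_0\phi_x(x(1))-\Phi_x(x(1))^\top p_2(1)
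\end{array}\right.
\end{equation}
has a solution with $\|p\|_{\cS^2}+\|q\|_{\cM^2}+\|H_X\|_{\cM^2}\le C\Lambda$.
\end{lemma}

\begin{proof}
The condition $H_z=0$ means $q_2=f_z^\top p_2-\theta_0l_z$. So $p_2$ must solve the linear SDE
\[
\dd p_2=(f_y^\top p_2-\theta_0l_y)\,\dd t+(f_z^\top p_2-\theta_0l_z)\,\dd W,\qquad p_2(0)=-\theta_1 .
\]
Given $p_2$, the equation for $(p_1,q_1)$ is a linear BSDE. In both equations the coefficients of the unknowns are bounded. Since $Dl$ and $D\phi$ grow at most linearly, the $L^2$ estimates and Lemma \ref{lem:stab} give the result.
\end{proof}

We turn to the main construction. Fix $\eta\in(0,\frac12]$ and put
\[
\tau=\eta^2,\qquad \chi(t)=\frac{\one_{(\tau,1-\tau)}(t)}{1-2\tau},\qquad \kappa(t)=\int_0^t\chi(t')\,\dd t' .
\]
Then $\kappa=0$ on $[0,\tau]$, $\kappa=1$ on $[1-\tau,1]$, and $|\kappa(t)-t|\le\tau$. A \emph{label} is a point $\lambda=(t,\omega)\in[0,1]\times\Omega$. We take Borel versions of all processes and write $g[\lambda]=g(\kappa(t),\omega)$. Labels will be drawn at random, and their component $\omega$ is not the path that drives the system. Given a label process $\lambda(s)=(t_s,\omega_s)$, we write
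\[
\bar g(s)=g[\lambda(s)],\qquad \bar\chi(s)=\chi(t_s).
\]

On a Euclidean space, let $K$ be the probability density proportional to $\exp(-\sqrt{1+|\xi|^2})$. It is even and has moments of all orders. Direct differentiation shows that $|DK|\le K$ and that the operator norm of $D^2K$ is at most $K$.

\begin{lemma}\label{lem:mimic}
Let $\Xi$ be a vector process with $\Xi(0)$ deterministic and $\dd\Xi=\beta\,\dd t+\varsigma\,\dd W$, where $\beta,\varsigma\in\cM^2$. On $[\tau,1]$ there are an adapted, right continuous, piecewise constant label process $\lambda(s)=(t_s,\omega_s)$ and a continuous adapted process $\hat\Xi$ with the following properties.
\begin{enumerate}
\item[(i)] $\dd\hat\Xi=\bar\chi\bar\beta\,\dd s+\sqrt{\bar\chi}\,\bar\varsigma\,\dd W$.
\item[(ii)] Put $\zeta(s)=(\hat\Xi(s)-\bar\Xi(s))/\eta$. For each fixed $s\in[\tau,1]$, the variables $t_s$, $\omega_s$ and $\zeta(s)$ are independent. The first is uniform on $[s-\tau,s]$, the second has law $P$, and the third has density $K$.
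\item[(iii)] The expected number of jumps of $\lambda(\cdot)$ is at most $\eta^{-2}\big(1+\E\int_0^1(|\beta|+|\varsigma|^2)\,\dd t\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A single label.} For $\lambda=(t,\omega)$, let $\rho_\lambda$ be the density of $\Xi[\lambda]+\eta\zeta$, where $\zeta$ has density $K$. Consider the operator with constant coefficients
\[
\cA_\lambda=\chi(t)\Big(\langle\beta[\lambda],D\rangle+\tfrac12\operatorname{tr}\big(\varsigma[\lambda]\varsigma[\lambda]^\top D^2\big)\Big),
\]
and let $\cA_\lambda^*$ be its formal adjoint. The bounds on $K$ give
\[
|\cA_\lambda^*\rho_\lambda|\le\mathsf r_\lambda\rho_\lambda,\qquad
\mathsf r_\lambda\triangleq\chi(t)\Big(\frac{|\beta[\lambda]|}{\eta}+\frac{|\varsigma[\lambda]|^2}{2\eta^2}\Big).
\]
Thus $\pi_\lambda\triangleq\mathsf r_\lambda\rho_\lambda-\cA_\lambda^*\rho_\lambda$ is nonnegative and integrable.

A particle that holds the label $\lambda$ moves with generator $\cA_\lambda$. It releases the label at rate $\mathsf r_\lambda$, and at time $t+\tau$ at the latest. Let $T_h$ be the convolution semigroup by which this motion, without release, acts on densities. Differentiating $e^{-\mathsf r_\lambda h}T_h\rho_\lambda$ in $h$ gives
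\begin{equation}\label{duhamel}
\rho_\lambda=e^{-\mathsf r_\lambda h}T_h\rho_\lambda+\int_0^he^{-\mathsf r_\lambda h'}T_{h'}\pi_\lambda\,\dd h',\qquad h\ge0 .
\end{equation}
Let $O_t$ be the interval $(t\vee\tau,(t+\tau)\wedge1)$. Suppose that particles take up $\lambda$ at times and places distributed according to
\[
\mathsf{in}_\lambda(\dd s,\dd\xi)=\delta_{t\vee\tau}(\dd s)\,\rho_\lambda(\xi)\,\dd\xi+\one_{O_t}(s)\,\pi_\lambda(\xi)\,\dd s\,\dd\xi .
\]
By (\ref{duhamel}), the density of the particles holding $\lambda$ equals $\rho_\lambda$ at every time $s\in[\tau,1]$ with $t\le s<t+\tau$. Hence the releases before time $1$ are distributed according to
\[
\mathsf{out}_\lambda(\dd s,\dd\xi)=\one_{\{t+\tau<1\}}\delta_{t+\tau}(\dd s)\,\rho_\lambda(\xi)\,\dd\xi+\one_{O_t}(s)\,\mathsf r_\lambda\rho_\lambda(\xi)\,\dd s\,\dd\xi .
\]

\emph{Balance over all labels.} Split the measure $\tau^{-1}\dd t\,P(\dd\omega)\,\mathsf{in}_\lambda(\dd s,\dd\xi)$ as $\mathsf m_0+\mathsf m$, where $\mathsf m_0$ is its restriction to $\{s=\tau\}$. The measure $\mathsf m_0$ comes from the labels with $t\le\tau$ and has mass one. Put $\mu_t(\xi)=\int\rho_{(t,\omega)}(\xi)P(\dd\omega)$. For $\tau<s<1$, the $(s,\xi)$-marginal of $\mathsf m$ has density
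\[
\frac1\tau\Big(\mu_s+\int_{s-\tau}^s\!\int\pi_\lambda\,P(\dd\omega)\,\dd t\Big).
\]
The total release measure $\mathsf n=\tau^{-1}\iint\mathsf{out}_\lambda\,P(\dd\omega)\,\dd t$ has density
\[
\frac1\tau\Big(\mu_{s-\tau}+\int_{s-\tau}^s\!\int\mathsf r_\lambda\rho_\lambda\,P(\dd\omega)\,\dd t\Big).
\]
These densities are equal. Indeed, It\^o's formula for $K((\xi-\Xi)/\eta)$, followed by the time change $\kappa$, gives
\[
\mu_s-\mu_{s-\tau}=\int_{s-\tau}^s\!\int\cA_\lambda^*\rho_\lambda\,P(\dd\omega)\,\dd t .
\]
Their common mass is at most $\tau^{-1}+\iint\mathsf r_\lambda\,P(\dd\omega)\,\dd t$, which is bounded by the number in (iii). Since the space of labels is Polish, there is a probability kernel $\mathsf Q$ such that
\[
\mathsf m(\dd s,\dd\xi,\dd\lambda)=\mathsf n(\dd s,\dd\xi)\,\mathsf Q(s,\xi;\dd\lambda).
\]
We abbreviate this as $\mathsf m=\mathsf n\mathsf Q$.

\emph{The process.} The law of $W(\tau)$ has no atoms, so there is a sequence of independent uniform variables that are functions of $W(\tau)$. They are independent of the later increments of $W$, and each random choice below uses a new one. Draw $(S_0,\hat\Xi(S_0),\lambda_0)$ from $\mathsf m_0$, so that $S_0=\tau$. Given $S_j<1$ and $\lambda_j=(t,\omega)$, put
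\[
S_{j+1}=(S_j+E_j/\mathsf r_{\lambda_j})\wedge(t+\tau),
\]
where $E_j$ is standard exponential and $E_j/0=\infty$. Between $S_j$ and $S_{j+1}\wedge1$, put $\lambda(s)=\lambda_j$ and let $\hat\Xi$ follow (i). If $S_{j+1}<1$, draw $\lambda_{j+1}$ from $\mathsf Q(S_{j+1},\hat\Xi(S_{j+1});\cdot)$. The $S_j\wedge1$ are stopping times. By the strong Markov property of $W$, each stage is a particle motion of the kind described above.

For $j\ge1$, let $\mathsf m_j$ be the law of $(S_j,\hat\Xi(S_j),\lambda_j)$ restricted to $\{S_j<1\}$. Let $\mathsf R$ be the sub-probability kernel that sends an entrance $(s,\xi,\lambda)$ to the time and place of its release before time $1$. Then
\[
\mathsf m_{j+1}=\mathsf m_j\mathsf R\mathsf Q,\qquad(\mathsf m_0+\mathsf m)\mathsf R\mathsf Q=\mathsf n\mathsf Q=\mathsf m .
\]
By induction, $\mathsf m_1+\dots+\mathsf m_j\le\mathsf m$ for all $j$. This proves (iii). In particular, there are almost surely finitely many stages, and the process is defined on all of $[\tau,1]$.

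Finally, fix $s\in[\tau,1]$. The sum of all entrance laws is at most $\mathsf m_0+\mathsf m$. Hence a release exactly at time $s$ has probability zero, and by (\ref{duhamel}) the law of $(\lambda(s),\hat\Xi(s))$ is at most
\[
\tau^{-1}\one_{\{s-\tau<t\le s\}}\,\dd t\,P(\dd\omega)\,\rho_\lambda(\xi)\,\dd\xi .
\]
Both are probability measures, so they are equal. This is (ii).
\end{proof}

By (ii) and Fubini's theorem, every nonnegative or integrable process $g$ satisfies
\begin{equation}\label{occ}
\E\int_\tau^1\bar\chi(s)\bar g(s)\,\dd s=\E\int_0^1g(t)\,\dd t .
\end{equation}
Also, $\bar\Xi(\tau)=\Xi(0)$, and $\bar\Xi(1)$ has the law of $\Xi(1)$.

\bigskip\noindent\textit{Proof of Theorem \ref{thm:main}.}

\medskip\noindent\textbf{Step 1 (A step control and its state).}

Fix $u\in\cU_{ad}$, with solution $(X,z)$. Let $p^0,\dots,p^m$ be the solutions of (\ref{adj}) for the $m+1$ coordinate vectors $\theta$, and put $a(t)=\int_0^t|z|\,\dd t'$. Apply Lemma \ref{lem:mimic} to
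\[
\Xi=(X,p^0,\dots,p^m,a).
\]
We denote the blocks of $\hat\Xi$ by $\hat X,\hat p^i,\hat a$, and use superscripts for the blocks of $\zeta$. Let $v$ equal a fixed point of $\U$ on $[0,\tau)$, and let $v(s)=\bar u(s)$ on $[\tau,1]$. By Lemmas \ref{lem:stab}--\ref{lem:mimic}, $v$ is a step control and
\begin{equation}\label{count}
\E[\#v]\le C_1\Lambda^2\eta^{-2}.
\end{equation}
Let $(X',z')$ be the solution of (\ref{sys}) for $v$.

On $[0,\tau)$ put $\bar\chi=0$ and $\bar X=X(0)$. Call a time $s$ \emph{active} if $\bar\chi(s)>0$ and \emph{idle} otherwise, and let $\one_{\rm act}$ be the indicator of the active times. Up to a null set, the idle times lie in $T_0=[0,2\tau]\cup[1-\tau,1]$, while at active times
\begin{equation}\label{active}
0\le\bar\chi-1\le4\eta^2,\qquad|\kappa(t_s)-s|^\nu\le2\eta^{1+\alpha}.
\end{equation}

Put $\hat z=\sqrt{\bar\chi}\,\bar z$, which is zero at idle times. Define $\tilde X=X(0)$ on $[0,\tau]$ and $\tilde X=\hat X-\eta\zeta^X(\tau)$ on $[\tau,1]$. This process is continuous and adapted, and $\dd\tilde X=\bar\chi\bar\cB\,\dd s+\sqrt{\bar\chi}\,\bar\Sigma\,\dd W$. Here $\bar\cB(s)=\cB(\kappa(t_s),\bar X,\bar z,v)$, and similarly for the other data. By Lemma \ref{lem:mimic}(ii), for every $s$,
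\[
\|\bar X(s)\|_4\le C\Lambda,\qquad\|\tilde X(s)-\bar X(s)\|_4\le C\eta .
\]

The pair $(\tilde X,\hat z)$ solves the perturbed system of Lemma \ref{lem:stab} for the control $v$. By (H1), (H2), (\ref{active}) and the identity $\bar y(1)=\Phi(\bar x(1))$, its defects satisfy
\[
|g_1|\le Cg_0+C\eta\bar\chi|\bar z|,\qquad|g_2|\le Cg_0,\qquad|g_3|\le C|\tilde X(1)-\bar X(1)|,
\]
where $g_0=|\tilde X-\bar X|+(\eta+\one_{T_0})(1+|\bar X|)$. Minkowski's inequality gives $\|g_0\|_{\cM^4}\le C\Lambda\eta$. The last block of $\Xi$ controls the remaining term:
\[
\Big\|\int_\tau^1\bar\chi|\bar z|\,\dd s\Big\|_4=\|\hat a(1)-\hat a(\tau)\|_4\le\|a(1)\|_4+C\eta\le C\Lambda .
\]
Lemma \ref{lem:stab} with $r=4$ now yields
\begin{equation}\label{first}
\sup_{s}\|X'(s)-\bar X(s)\|_4+\|z'-\hat z\|_{\cM^4}\le C\Lambda\eta .
\end{equation}
In particular, $\|\hat z\|_{\cM^4}\le C\Lambda$. At active times $|\hat z-\bar z|\le C\eta^2|\hat z|$. Therefore
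\begin{equation}\label{delta}
\|\one_{\rm act}\,\delta\|_{\cM^4}\le C\Lambda\eta,\qquad\text{where }\delta\triangleq(X'-\bar X,\;z'-\bar z).
\end{equation}

\medskip\noindent\textbf{Step 2 (The first order error vanishes).}

We claim that
\begin{equation}\label{second}
|I(v)-I(u)|+|y'(0)-y(0)|\le C\Lambda^3\eta^{1+\alpha}.
\end{equation}
Fix one coordinate vector $\theta$, and write $(p,q)$ for its adjoint pair. On $[\tau,1]$,
\[
\dd\hat p=-\bar\chi\bar H_X\,\dd s+\sqrt{\bar\chi}\,\bar q\,\dd W,\qquad\hat p=\bar p+\eta\zeta^p .
\]
By (\ref{occ}) and Doob's inequality, $\|\sup_s|\hat p(s)|\|_2\le C\Lambda$. Put
\[
\Delta=X'-\hat X=X'-\bar X-\eta\zeta^X ,
\]
and let $\cB',\Sigma',l'$ denote the data evaluated at $(s,X',z',v)$. Both $\hat p$ and $\Delta$ have square integrable suprema and coefficients. So It\^o's formula gives
\begin{equation}\label{dual}
\E\langle\hat p(1),\Delta(1)\rangle-\E\langle\hat p(\tau),\Delta(\tau)\rangle+\theta_0\,\E\int_\tau^1(l'-\bar\chi\bar l)\,\dd s=\E\int_\tau^1G\,\dd s,
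\end{equation}
where
\[
G=-\bar\chi\langle\bar H_X,\Delta\rangle+\langle\hat p,\cB'-\bar\chi\bar\cB\rangle
+\sqrt{\bar\chi}\,\langle\bar q,\Sigma'-\sqrt{\bar\chi}\,\bar\Sigma\rangle+\theta_0(l'-\bar\chi\bar l).
\]

\emph{Idle times.} Here $\hat z=0$, so $|G|\le C(1+|\hat p|^2+|X'|^2+|z'-\hat z|^2)$. The set $T_0$ has length at most $3\eta^2$. By (\ref{first}), the idle times contribute $O(\Lambda^2\eta^2)$ to the right side of (\ref{dual}). For the same reason,
\begin{equation}\label{initial}
\E\int_0^\tau(|\cB'|+|l'|)\,\dd s\le C\Lambda^2\eta^2 .
\end{equation}

\emph{Active times.} Let $G_0$ be the expression $G$ with $\bar\chi$ replaced by $1$. By (\ref{occ}), (\ref{active}) and the Cauchy--Schwarz inequality, $\E\int\one_{\rm act}|G-G_0|\,\dd s\le C\Lambda^2\eta^2$.

For $g\in\{\cB,\Sigma,l\}$ write $g'-\bar g=\overline{Dg}\,\delta+R_g$. To estimate $R_g$, first change the time argument of $g'$ from $s$ to $\kappa(t_s)$, using (H2) and (\ref{active}), and then apply (\ref{taylor}). Since the second block of $\Sigma$ is just $z$, this gives
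\begin{align*}
|R_\cB|&\le C\eta^{1+\alpha}(1+|X'|+|z'|)+C\eta^{\alpha-1}|\delta|^2,\\
|R_\Sigma|&\le C\eta^{1+\alpha}(1+|X'|)+C\eta^{\alpha-1}|X'-\bar X|^2,\\
|R_l|&\le C\eta^{1+\alpha}(1+|X'|+|z'|)^2+C\eta^{\alpha-1}|\delta|^2 .
\end{align*}
By (\ref{adj}) and (\ref{occ}), $\bar H_z=0$ at almost all active times. Hence
\[
\langle\bar p,\overline{D\cB}\,\delta\rangle+\langle\bar q,\overline{D\Sigma}\,\delta\rangle+\theta_0\overline{Dl}\,\delta=\langle\bar H_X,X'-\bar X\rangle .
\]
Substituting this in $G_0$, we find
\begin{equation}\label{G0}
G_0=\eta\langle\bar H_X,\zeta^X\rangle+\eta\langle\zeta^p,\overline{D\cB}\,\delta\rangle
+\langle\hat p,R_\cB\rangle+\langle\bar q,R_\Sigma\rangle+\theta_0R_l .
\end{equation}

The variable $\one_{\rm act}\bar H_X(s)$ is a function of $\lambda(s)$, while $\zeta(s)$ is centered and independent of $\lambda(s)$. So the first term of (\ref{G0}) contributes zero. The second contributes $O(\Lambda\eta^2)$, by (\ref{delta}) and the boundedness of $D\cB$. For the other three terms we use (\ref{delta}) and
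\begin{align*}
\E\int\one_{\rm act}|\hat p|\,|\delta|^2\dd s&\le\big\|\sup_s|\hat p(s)|\big\|_2\,\|\one_{\rm act}\delta\|_{\cM^4}^2\le C\Lambda^3\eta^2,\\
\E\int\one_{\rm act}|\bar q|\,|X'-\bar X|^2\dd s&\le\|q\|_{\cM^2}\,\sup_s\|X'(s)-\bar X(s)\|_4^2\le C\Lambda^3\eta^2 .
\end{align*}
The parts of the remainders with the factor $\eta^{1+\alpha}$ contribute $O(\Lambda^2\eta^{1+\alpha})$ by the Cauchy--Schwarz inequality. Altogether,
\begin{equation}\label{Gest}
\E\int_\tau^1G\,\dd s=O(\Lambda^3\eta^{1+\alpha}).
\end{equation}

\emph{Boundary terms.} For $s\in\{\tau,1\}$, independence gives $\E\langle\bar p(s),\zeta^X(s)\rangle=0$. With (\ref{first}), this yields
\[
\E\langle\hat p(s),\Delta(s)\rangle=\E\langle\bar p(s),X'(s)-\bar X(s)\rangle+O(\Lambda\eta^2).
\]
At $s=\tau$, the values $\bar p=p(0)$ and $\bar X=X(0)$ are deterministic. Moreover, $\E X'(\tau)=X'(0)+O(\Lambda^2\eta^2)$ by (\ref{initial}). Since $x'(0)=x_0$ and $p_2(0)=-\theta_1$,
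\begin{equation}\label{left}
\E\langle\hat p(\tau),\Delta(\tau)\rangle=-\langle\theta_1,y'(0)-y(0)\rangle+O(\Lambda^3\eta^2).
\end{equation}
At $s=1$, we have $y'-\bar y=\Phi(x')-\Phi(\bar x)$ and $\bar p_1+\Phi_x(\bar x)^\top\bar p_2=\theta_0\phi_x(\bar x)$. Apply (\ref{taylor}) to $\Phi$ and $\phi$, and use (\ref{first}) and $\|\bar p(1)\|_2\le C\Lambda$. As $\bar x(1)$ has the law of $x(1)$, we get
\begin{equation}\label{right}
\E\langle\hat p(1),\Delta(1)\rangle=\theta_0\,\E\big[\phi(x'(1))-\phi(x(1))\big]+O(\Lambda^3\eta^{1+\alpha}).
\end{equation}

By (\ref{occ}), $\E\int_\tau^1\bar\chi\bar l\,\dd s$ is exactly the running cost of $u$. Inserting (\ref{initial}) and (\ref{Gest})--(\ref{right}) in (\ref{dual}), we obtain
\[
\theta_0\big(I(v)-I(u)\big)+\langle\theta_1,y'(0)-y(0)\rangle=O(\Lambda^3\eta^{1+\alpha}).
\]
The control $v$ is the same for all the coordinate vectors $\theta$. This proves (\ref{second}).

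\medskip\noindent\textbf{Step 3 (An almost sure bound on the number of switches).}

For $t\in[0,1)$, let $\cU^t$ be the set of controls on $[t,1]$ that are progressively measurable for the increments of $W$ after $t$. Let $\cU^t_N\subset\cU^t$ consist of the step controls with at most $N$ switches. For the system started from $x(t)=\xi$, let $Y(t,\xi,u)$ be the value of $y(t)$, and let $I(t,\xi,u)$ be the expected running and terminal cost. With $\Lambda=1+|\xi|$, put
\[
\mathsf d_{t,\xi}(u,v)=\Lambda^{-5}|Y(t,\xi,u)-Y(t,\xi,v)|+\Lambda^{-6}|I(t,\xi,u)-I(t,\xi,v)| .
\]

Brownian scaling maps $[t,1]$ onto $[0,1]$. With $h=1-t$, it replaces $b,\sigma,f,l$ by $hb$, $\sqrt h\,\sigma$, $hf(\cdot,z/\sqrt h,\cdot)$, $hl(\cdot,z/\sqrt h,\cdot)$, evaluated at time $t+hs$. As $h\le1$, these satisfy (H1) and (H2) with the same $L$. So Steps 1 and 2 apply from every $(t,\xi)$. It follows that for every $u\in\cU^t$ and every real $M>0$ there is a step control $v\in\cU^t$ with
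\begin{equation}\label{mean}
\E[\#v]\le M,\qquad\mathsf d_{t,\xi}(u,v)\le CM^{-\nu}.
\end{equation}
Indeed, if $M\ge4C_1\Lambda^2$, take $\eta^2=C_1\Lambda^2/M$ in (\ref{count}) and (\ref{second}). Otherwise take $v$ constant and use the bound $|Y|+|I|\le C\Lambda^2$.

Define
\[
\varepsilon_N=\sup_{t,\xi}\ \sup_{u\in\cU^t}\ \inf_{v\in\cU^t_N}\mathsf d_{t,\xi}(u,v).
\]
This sequence is nonincreasing and bounded by $C$. We claim that for all $\vartheta\in(0,1)$ and $N\ge1$,
\begin{equation}\label{rec}
\varepsilon_{2N}\le C(\vartheta N)^{-\nu}+C_2\vartheta^{1/4}\varepsilon_N .
\end{equation}

Fix $t,\xi,u$ and $\epsilon>0$, and take $v$ from (\ref{mean}) with $M=\vartheta N$. Let $S$ be the time of its $N$th switch, with $S=1$ if there is none. By Markov's inequality, $P(S<1)\le\vartheta$. Round $S$ up to a multiple $S'$ of $2^{-j}$. Let $v'$ equal $v(S-)$ on $[S,S')$ and $v$ elsewhere. By Lemma \ref{lem:stab} and dominated convergence, $\mathsf d_{t,\xi}(v,v')\le\epsilon$ for large $j$. Fix such a $j$, and let $(x,y,z)$ now denote the solution for $v'$.

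Let $t'<1$ be one of the finitely many values of $S'$. Freezing the Brownian path up to time $t'$ turns $v'$ into a control in $\cU^{t'}$. By independence of increments and uniqueness for (\ref{sys}), the pair
\begin{equation}\label{pair}
\Big(y(t'),\ \E\Big[\int_{t'}^1l\,\dd s+\phi(x(1))\,\Big|\,\mathcal F_{t'}\Big]\Big)
\end{equation}
is almost surely the value of $(Y,I)(t',x(t'),\cdot)$ at this frozen control.

There is a sequence $(v_i)$ in $\cU_N^{t'}$ such that, for every $\xi'$, the points $(Y,I)(t',\xi',v_i)$ are dense in $(Y,I)(t',\xi',\cU_N^{t'})$. To obtain it, take the union of such sequences over all rational $\xi'$. This suffices because $(Y,I)$ is locally Lipschitz in $\xi'$, uniformly in the control. By the definition of $\varepsilon_N$, there is almost surely an index $i$ for which the two components of $(Y,I)(t',x(t'),v_i)$ differ from those of (\ref{pair}) by at most
\[
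(\varepsilon_N+\epsilon)(1+|x(t')|)^5\quad\text{and}\quad(\varepsilon_N+\epsilon)(1+|x(t')|)^6,
\]
respectively. The least such index is a measurable function of the increments of $W$ on $[t,t']$.

Let $v''$ equal $v'$ before $S'$, and let it equal the selected $v_i$ from $S'$ on. It switches at most $N-1$ times before $S'$, at most once at $S'$, and at most $N$ times afterwards. So $v''\in\cU_{2N}^t$. Its forward state coincides with $x$ up to time $S'$. By H\"older's inequality and Lemma \ref{lem:stab}, its backward state satisfies
\[
\|y''(S')-y(S')\|_2\le(\varepsilon_N+\epsilon)\,\big\|(1+|x(S')|)^5\one_{\{S<1\}}\big\|_2\le C\Lambda^5\vartheta^{1/4}(\varepsilon_N+\epsilon).
\]
On $[t,S']$ the two backward equations have the same generator. Hence the same bound holds for the $\cS^2$ norm of $y''-y$ and the $\cM^2$ norm of $z''-z$ on this interval. Since $Dl$ grows at most linearly, the expected running costs before $S'$ differ by at most $C\Lambda^6\vartheta^{1/4}(\varepsilon_N+\epsilon)$. The expected costs after $S'$ differ by at most
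\[
(\varepsilon_N+\epsilon)\,\E\big[(1+|x(S')|)^6\one_{\{S<1\}}\big]\le C\Lambda^6\vartheta^{1/2}(\varepsilon_N+\epsilon).
\]
Thus $\mathsf d_{t,\xi}(v',v'')\le C_2\vartheta^{1/4}(\varepsilon_N+\epsilon)$. The triangle inequality, followed by $\epsilon\to0$, proves (\ref{rec}).

Choose $\vartheta$ so that $C_2\vartheta^{1/4}\le\frac14$. Since $\nu\le1$, (\ref{rec}) gives
\[
(2N)^\nu\varepsilon_{2N}\le C+\tfrac12N^\nu\varepsilon_N .
\]
So $N^\nu\varepsilon_N$ is bounded along the powers of two, and by monotonicity for all $N$. Take $(t,\xi)=(0,x_0)$. As $\gamma$ is locally Lipschitz and $|y(0)|\le C\Lambda$ for every control, this proves the theorem under (H1).

Finally, suppose that (H1$'$) and (H2) hold with $\alpha=0$. Mollify all the data in $w$ at scale $N^{-1/2}$. The new data satisfy (H1) and (H2) with $\alpha=0$ and a constant independent of $N$. They differ from the old data by at most $LN^{-1/2}$. By the standard stability estimates, $J$ and $y(0)$ change by at most $CN^{-1/2}$, uniformly in the control. Applying the case already proved to the mollified problem completes the proof. \hfill$\Box$

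\end{document}
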